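# Scoring from contests without the choice axiom

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schnakenberg and Penn showed that if expected prize shares obey Luce's choice axiom and all teams are pairwise comparable, then exactly one collection of scores, up to scale, equates every team's expected and actual winnings. This article asks how far the choice axiom can be relaxed among continuous rules with positive expected shares. In a league of $n$ teams, the result holds for all rules with full range whose departure from gross substitutability, measured by an index $\theta$, is below an explicit constant $\theta_n\sim(\log 4)/n$. This constant is best possible for every $n\ge 3$. For leagues of unrestricted size, suppose that every rule is invertible, so that a single contest determines its participants' scores once one of them is fixed. Then normalized scores exist and are unique on every connected schedule, for almost every outcome, if and only if a common change of scale makes all rules satisfy gross substitutes or makes all rules satisfy the law of demand. For real-analytic rules that depend only on score ratios, "almost every outcome" can be replaced by "every pairwise comparable outcome."

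## 1. INTRODUCTION

Candidates, students and sports teams seldom face the same opponents, so their raw totals are hard to compare. A common remedy is to specify how the prize in each contest is expected to be divided as a function of the participants' *scores*, and then to choose scores under which everyone's expected total equals the total actually won. This works when such scores exist and are unique. Schnakenberg and Penn (2013) proved that they do, under a comparability condition on the data, when expected shares are proportional to scores. Proportionality is Luce's choice axiom, and it forbids a third contestant from affecting the balance between two others.

A small example shows what can happen without it. Suppose that a race has three positions and that the candidate in the second looks better when the minor candidate in the third is weak. If the scores in the three positions are $v_1,v_2,v_3$, let expected votes be proportional to

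$$v_1,\qquad v_2\,(v_2/v_3)^{\theta},\qquad \delta v_3. \tag{1}$$

Take $\theta=2$ and $\delta=1/5$. Candidates A, B and C run in two races with 51 voters each, first in the order (A, B, C) and then in the order (C, B, A). Two collections of scores give the following expected votes.

| Scores of A, B, C | Race 1 | Race 2 | Totals |
|---|---|---|---|
| 2, 2, 1 | 10, 40, 1 | 6, 30, 15 | 16, 70, 16 |
| 1, 2, 2 | 15, 30, 6 | 1, 40, 10 | 16, 70, 16 |

The totals agree, yet one collection makes A twice as good as C and the other makes C twice as good as A. Either race alone would determine the score ratios. The ambiguity comes from adding the races together.

Whether this can happen depends on the strength of the third-party effect and on the size of the league. Axiom 2 below measures that strength for a general rule by an index $\theta$, and rule (1) satisfies it with its own exponent. Theorem 1 shows that pairwise comparable data on $n$ teams have unique scores, up to scale, whenever the rules have full range and $\theta<\theta_n$. Theorem 2 shows that no larger constant will do.

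| $n$ | 3 | 4 | 5 | 6 | 7 | 21 | 101 |
|---|---|---|---|---|---|---|---|
| $\theta_n$ | 1 | 0.618 | 0.414 | 0.325 | 0.260 | 0.072 | 0.014 |

Theorem 3 identifies the collections of invertible rules that work in leagues of every size, for almost every outcome. Up to a change of scale there are exactly two kinds. In the first, improving one contestant never helps another. In the second, changes in scores and changes in shares are never negatively correlated. The theorem assumes no differentiability, no symmetry and no preferred scale of measurement.

## 2. PREVIOUS APPROACHES TO EXISTENCE AND UNIQUENESS

Zermelo (1929) and Ford (1957) solved the problem for paired comparisons with proportional shares. Jech (1983) gave a fixed point proof based on large gaps between scores, and Schnakenberg and Penn (2013, Corollary 1 and Theorem 2) extended it to contests of any size. Lemma 2 below adapts their gap argument. The proportional case is now well understood as a likelihood problem (Hunter, 2004) and as a matrix balancing problem (Qu et al., 2023).

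Several results go beyond proportionality. Hamilton, Kalenkova and Roughan (2024) study the corresponding equations for Elo ratings of pairs. Norets and Takahashi (2013) prove that additive random utility models can match any positive shares, and Cotton (2026) treats the inversion of contests with correlated Gaussian performances.

The most general conditions I know that survive the addition of contests come from demand theory, and there are two. One is *gross substitutability*: see Berry, Gandhi and Haile (2013) for uniqueness and Chen et al. (2023) for existence. The other is the *law of demand*, or monotonicity in the sense of Minty (1962). Allen (2019), extending Gale and Nikaido (1965), studies injectivity under this condition and observes that neither approach contains the other. The range of a sum of monotone maps is described by Brezis and Haraux (1976), and their generic invertibility goes back to Zarantonello (1973). Lemmas 4 and 5 transfer these two lines of work to contests. I prove them for completeness and claim little novelty for them.

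The contributions here are Theorems 1 and 2, which give a sharp guarantee for rules outside both classes, and the necessity half of Theorem 3, which shows that there is no third class of invertible rules. Converses in a similar spirit include Scarf's observation on the weak axiom in production economies (see Kehoe, 1985), the maximal domain theorem of Gul and Stacchetti (1999), and the determinant criterion of Sandberg and Willson (1969) for nonlinear networks. Lemma 8 borrows from the last of these the idea of adding increasing functions of single variables. Those converses may draw on a rich supply of technologies, agents or circuit elements to build a counterexample. Here the counterexample must be built from the given rules alone.

Section 3 presents the model and the results, and Section 4 gives two applications. Section 5 compares the results with likelihood methods and shows why Theorem 3 refers to almost every outcome. Section 6 concludes.

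## 3. THE MODEL

Let $N$ be a set of $n\ge2$ teams. We work with log scores $x_i=\log v_i$, so multiplying $v$ by a scalar adds a multiple of $\mathbf 1=(1,\dots,1)$ to $x$. Let $\Delta_k$ be the set of strictly positive vectors in $\mathbb R^k$ that sum to one.

A *rule* with $k\ge2$ *seats* is a continuous map $p:\mathbb R^k\to\Delta_k$, giving expected shares as a function of scores. It is *homogeneous* if $p(x+t\mathbf 1)=p(x)$ for all $x$ and $t$. A *model* is a nonempty set of rules. A *contest* $B$ consists of a rule $p^B$ from the model and an assignment of distinct teams to its seats. A *schedule* is a finite list of contests, with repetition allowed. The *outcome* $r(B)$ is any division of a unit prize among the teams in $B$, with zero shares allowed.

Expected and actual performance are

$$E_i(x)=\sum_{B\ni i}p_i^B(x|_B),\qquad A_i=\sum_{B\ni i}r_i(B).$$

Scores are *accurate* if $E(x)=A$. For a set $S$, the symbols $p_S$, $r_S$, $E_S$ and $A_S$ denote sums over the coordinates that belong to $S$. Let $n_S$ be the number of contests containing a member of $S$.

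**Definitions:** *Connected schedules and pairwise comparability.*

1. A contest *straddles* $S$ if it contains teams both inside and outside $S$. A schedule is *connected* if every nonempty proper $S\subset N$ is straddled by some contest.
2. The data are *pairwise comparable* if $A_S<n_S$ for every nonempty proper $S\subset N$.

The second condition says that some outsider always wins something in a contest with a member of $S$. It is the condition of Schnakenberg and Penn, stated with sets instead of chains. It implies connectedness, and it holds for all strictly positive outcomes on a connected schedule. On such a schedule it is also necessary for accurate scores to exist, because $E_S(x)<n_S$ for every $x$.

To replace the choice axiom, write $\operatorname{sp}_S(u)=\max_S u-\min_S u$. For $\theta\ge0$, call a nonempty proper set $S$ of coordinates a *$\theta$-gap* for $u$ if

$$\min_S u-\max_{S^c}u>\theta\max\{\operatorname{sp}_S(u),\operatorname{sp}_{S^c}(u)\}. \tag{2}$$

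**Axiom 1** *(Full range). The rule $p$ maps $\mathbb R^k$ onto $\Delta_k$.*

**Axiom 2** *($\theta$-substitutes). If $S$ is a $\theta$-gap for $u$, then $p_S(x+u)>p_S(x)$ for every $x$.*

Axiom 2 says that a group gains if each of its members improves by more than every outsider, provided the margin is large relative to the unevenness of the changes on each side. It becomes weaker as $\theta$ grows. It implies homogeneity: taking $u=t\mathbf 1+\varepsilon\mathbf 1_S$ and letting $\varepsilon\downarrow0$ gives $p_S(x+t\mathbf 1)\ge p_S(x)$ for every $S$, and shares sum to one. The rules of Schnakenberg and Penn, $p_a=t_av_a/\sum_b t_bv_b$ with $t_a>0$, satisfy both axioms with $\theta=0$.

There is a simple test for a continuously differentiable homogeneous rule. Put $w_a=\partial p_S/\partial x_a$ and $\sigma=\sum_{a\in S}w_a$. Axiom 2 holds if, for all $x$ and all nonempty proper $S$, we have $\sigma>0$ and

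$$\sum_{a\in S}\max\{-w_a,0\}+\sum_{a\notin S}\max\{w_a,0\}\le\theta\sigma .$$

Indeed $\sum_a w_a=0$, so $\langle w,u\rangle$ is at least $\sigma$ times the difference between the two sides of (2), and we can integrate along $u$. With three seats, the test requires that own effects be positive and that $\partial p_b/\partial x_a\le\theta\,\partial p_b/\partial x_b$ for $a\ne b$.

A *normalization* $(o,c)$ fixes $x_o=c$ for one team $o$. Suppose the coordinates of $F:\mathbb R^N\to\mathbb R^N$ have a constant sum. Its *reduced map* $F^{o,c}:\mathbb R^{n-1}\to\mathbb R^{n-1}$ is obtained by fixing $x_o=c$ and dropping $F_o$. Normalized accurate scores are the solutions of $E^{o,c}(x)=A_{-o}$.

The proofs use invariance of domain and the Brouwer degree $\deg(F,U,y)$, which is defined for continuous $F$, bounded open $U$ and $y\notin F(\partial U)$. We need the following standard facts (Lloyd, 1978; Deimling, 1985).

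- If the degree is nonzero, then $F(x)=y$ has a solution in $U$.
- The degree is additive in $U$ and multiplicative over Cartesian products of maps.
- It is unchanged by homotopies that avoid $y$ on $\partial U$, and hence by small uniform perturbations of $F$ or $y$.
- On a small ball around a nonsingular solution of a $C^1$ map, it is the sign of the Jacobian determinant.
- It is $\pm1$ if $F$ is injective and $y\in F(U)$. Homeomorphic changes of coordinates in the domain or target alter at most its sign.

### 3.1. *Existence and uniqueness in a league of given size*

Put $\mu=\lfloor n/2\rfloor$ and $\nu=n-1-\mu$. For $n\ge3$, let $\theta_n$ be the unique positive solution of

$$(1+\theta)^{-\mu}+(1+\theta)^{-\nu}=1, \tag{3}$$

and set $\theta_2=\infty$. The sequence is strictly decreasing, and $\theta_n=4^{1/(n-1)}-1$ for odd $n$. Hence $n\theta_n\to\log4$.

The argument has two steps. Lemma 1 finds a $\theta$-gap in every nonconstant vector. Lemma 2 shows that accurate scores exist if, whenever scores diverge, some leading group is expected to win all of its contests.

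**Lemma 1** *If $0\le\theta<\theta_n$, then every nonconstant $u\in\mathbb R^n$ has a $\theta$-gap.*

*Proof:* We may assume $0=u_1\le\dots\le u_n=1$. Put $\beta=1+\theta$. If there is no $\theta$-gap, then

$$u_{j+1}-u_j\le\theta\max\{u_j,\,1-u_{j+1}\}\qquad(1\le j\le n-1).$$

The difference $u_j-(1-u_{j+1})$ is nondecreasing in $j$. So there is $d\in\{0,\dots,n-1\}$ such that the maximum equals $1-u_{j+1}$ for $j\le d$ and equals $u_j$ for $j>d$.

For $j\le d$ we get $1-u_j\le\beta(1-u_{j+1})$, so $1-u_{d+1}\ge\beta^{-d}$. For $j>d$ we get $u_{j+1}\le\beta u_j$, so $u_{d+1}\ge\beta^{-(n-1-d)}$. Adding these and using convexity in $d$,

$$1\ge\beta^{-d}+\beta^{-(n-1-d)}\ge\beta^{-\mu}+\beta^{-\nu}.$$

This contradicts $\theta<\theta_n$. □

**Lemma 2** *Fix pairwise comparable data and a normalization. Suppose that for every normalized sequence with $\|x^m\|\to\infty$ there are a nonempty proper set $S$ and a subsequence along which*

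$$\min_S x^m>\max_{S^c}x^m\quad\text{and}\quad E_S(x^m)\to n_S .$$

*Then $\deg(E^{o,c},W,A_{-o})=1$ for every sufficiently large ball $W$ about the origin. In particular, normalized accurate scores exist.*

*Proof:* Let $\bar x$ be the mean of the coordinates of $x$, and define

$$H_\tau(x)=(1-\tau)(E(x)-A)+\tau(x-\bar x\mathbf 1),\qquad0\le\tau\le1 .$$

The coordinates of $H_\tau$ sum to zero, so $H_\tau$ vanishes whenever its reduced map does.

Suppose $H_{\tau_m}(x^m)=0$ along a normalized sequence with $\|x^m\|\to\infty$, and pass to the subsequence in the hypothesis. Eventually $E_S(x^m)>A_S$, by pairwise comparability. Also $\sum_{i\in S}(x_i^m-\bar x^m)>0$. The coordinates of $H_{\tau_m}(x^m)$ in $S$ therefore have a positive sum, a contradiction.

The zeros of the homotopy are thus bounded. The reduced map of $H_1$ is affine with determinant $1/n>0$, so the degree is one. □

**Theorem 1** *(Existence and uniqueness). Suppose that there are $n$ teams and that every rule satisfies Axioms 1 and 2 with $0\le\theta<\theta_n$. If the data are pairwise comparable, then accurate scores exist, and $v$ is unique up to multiplication by a positive scalar.*

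*Proof:* If $S$ is a $\theta$-gap for $u$ and $B$ straddles $S$, then $S\cap B$ is a $\theta$-gap for $u|_B$. This is because restriction cannot lower the left side of (2) or raise the right side.

For uniqueness, suppose that $u=y-x$ is nonconstant, and let $S$ be a $\theta$-gap for $u$. By Axiom 2, the expected share of $S$ is strictly greater at $y$ than at $x$ in every contest that straddles $S$. There is at least one such contest, and in all other contests the share of $S$ is constant. Hence $E_S(y)>E_S(x)$, and $x$ and $y$ cannot both be accurate.

For existence, take a normalized sequence with $\|x^m\|\to\infty$ and pass to a subsequence with $x^m/\|x^m\|\to u$. Since $u_o=0$ and $\|u\|=1$, the vector $u$ is nonconstant. Let $S$ be a $\theta$-gap for $u$. Then $\min_Sx^m>\max_{S^c}x^m$ for large $m$.

Let $B$ straddle $S$ and let $\varepsilon>0$. By Axiom 1 there is $z$ with $p^B_S(z)>1-\varepsilon$. Condition (2) is open and is unaffected by positive scaling, so $S\cap B$ is a $\theta$-gap for $x^m|_B-z$ when $m$ is large. Axiom 2 then gives $p^B_S(x^m|_B)>1-\varepsilon$. Hence $E_S(x^m)\to n_S$, and Lemma 2 applies. □

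### 3.2. *Sharpness of the bound*

Say that a continuous map $F$ with constant coordinate sum *splits* if there are a normalization $(o,c)$, a value $y$ and disjoint bounded open sets $U,V$ such that $\deg(F^{o,c},U,y)$ and $\deg(F^{o,c},V,y)$ are both nonzero. Splitting survives perturbations that are uniformly small on $\overline U\cup\overline V$. It therefore produces a multiplicity of scores that no small change in the data can remove.

**Lemma 3** *Suppose that the map $E$ of a schedule splits. Then the schedule is connected. Moreover, for some normalization, there is a nonempty open set of strictly positive outcome lists for each of which the set of normalized accurate scores is disconnected.*

*Proof:* Both degrees stay nonzero at all $y'$ near $y$, so the range of $E^{o,c}$ has an interior point. If the schedule were disconnected, $E_S$ would be constant for some nonempty $S$ not containing $o$, and the range would lie in a hyperplane.

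Choose a normalized $x$ with $E^{o,c}(x)=y$. Outcome lists near $(p^B(x|_B))_B$ are strictly positive and have $A_{-o}$ near $y$. For each of them there is a solution in $U$, a solution in $V$, and none on $\partial U$. □

Let $q^{\theta,\delta}$ denote rule (1). It is the proportional rule applied to the log strengths

$$x_1,\qquad x_2+\theta(x_2-x_3),\qquad x_3+\log\delta. \tag{4}$$

**Theorem 2** *(Sharpness). For all $\theta,\delta>0$, the rule $q^{\theta,\delta}$ satisfies Axioms 1 and 2 with index $\theta$. Let $n\ge3$ and $\theta>\theta_n$. For all sufficiently small $\delta$, some schedule of $n-1$ contests among $n$ teams, all played under $q^{\theta,\delta}$, has non-proportional accurate score vectors for a nonempty open set of pairwise comparable outcomes.*

*Proof:* The affine map (4) is a bijection, which gives Axiom 1.

Replacing $(S,x,u)$ by $(S^c,x+u,-u)$ leaves the assertion of Axiom 2 unchanged, so it suffices to check singletons. The change $u$ moves the log strengths by $(u_1,\,u_2+\theta(u_2-u_3),\,u_3)$. If $\{a\}$ is a $\theta$-gap for $u$, then coordinate $a$ of this vector is strictly the largest. For $a=1$ this follows from $u_1-\max\{u_2,u_3\}>\theta|u_2-u_3|$. For $a=2$ and $a=3$ it follows from $u_a$ being strictly the largest coordinate of $u$. So the share of seat $a$ rises.

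For $1\le j\le\mu$, let contest $j$ seat the teams $(j,j+1,n)$ in that order. For $\mu<j\le n-1$, let it seat $(j+1,j,1)$. Normalize $x_1=0$ and take as outcomes the expected shares at $x=0$. We compare the degree on a large ball with the degree on a small one.

Given a divergent normalized sequence, pass to a subsequence along which each $x_i^m-\min x^m$ converges in $[0,\infty]$. Let $S$ be the set of teams with an infinite limit, which is nonempty and proper. By homogeneity we may compute shares after subtracting $\min x^m$. In a contest that straddles $S$, the log strengths (4) of the seats outside $S$ are then bounded above. If seat 1 or seat 3 belongs to $S$, its log strength tends to infinity. Otherwise only seat 2 belongs to $S$, and its log strength tends to infinity. Thus $E_S(x^m)\to n_S$, and Lemma 2 gives degree one on a large ball $W$.

The Jacobian of $E^{1,0}$ at zero is continuous in $\delta\ge0$, so we compute the sign of its determinant at $\delta=0$. Put $\beta=1+\theta$. Contest $j$ is now divided between teams $j$ and $j+1$, and

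$$E_{\{j+1,\dots,n\}}(x)=n-1-j+\frac{1}{1+e^{-\ell_j(x)}},\qquad
\ell_j(x)=\begin{cases}(x_n-x_j)-\beta(x_n-x_{j+1}),&j\le\mu,\\ x_{j+1}-\beta x_j,&j>\mu.\end{cases}$$

Passing from $(E_2,\dots,E_n)$ to these partial sums has determinant one. The required sign is therefore that of the determinant of the linear forms $\ell_1,\dots,\ell_{n-1}$ in the variables $x_2,\dots,x_n$. Two telescoping sums give

$$\sum_{j\le\mu}\beta^{j-1-\mu}\ell_j+\sum_{j>\mu}\beta^{\mu-j}\ell_j=(\beta^{-\mu}+\beta^{-\nu}-1)\,x_n .$$

Replacing $\ell_{n-1}$ by this combination preserves the sign of the determinant. The coefficients of $x_2,\dots,x_{n-1}$ in $\ell_1,\dots,\ell_{n-2}$ form a triangular matrix with positive diagonal. So the sign is that of $\beta^{-\mu}+\beta^{-\nu}-1$, which is negative because $\theta>\theta_n$.

For small $\delta>0$ the degree is thus $-1$ on a small ball $U$ about zero and $2$ on $W\setminus\overline U$. The schedule splits, and Lemma 3 completes the proof. □

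Taking $\theta_n<\theta<\theta_{n-1}$ and $\delta$ small gives a rule that works in every league with fewer than $n$ teams and fails with $n$. No examination of leagues of bounded size can therefore establish that a rule always works.

### 3.3. *Two classes of models that work in every league*

We now drop Axiom 2, and with it homogeneity.

**Definitions:** *Invertibility, substitutes and the law of demand.*

1. A rule is *invertible* if for every $r\in\Delta_k$, seat $a$ and number $c$ there is exactly one $x$ with $p(x)=r$ and $x_a=c$.
2. It satisfies *gross substitutes* if $p_b$ is nonincreasing in $x_a$ whenever $a\ne b$.
3. It satisfies the *law of demand* if $\langle p(x)-p(y),x-y\rangle\ge0$ for all $x,y$. The law is *strict* if equality holds only when $x-y$ is a multiple of $\mathbf 1$.

Invertibility is simply existence and uniqueness for a schedule with one contest. Any model for which the conclusion of Theorem 1 always holds must satisfy it.

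**Lemma 4** *Suppose every rule is invertible and satisfies gross substitutes. Then pairwise comparable data have exactly one accurate score vector for each normalization.*

*Proof:* Let $S$ be a nonempty proper set of seats of a rule $p$. Changing one coordinate at a time shows that

$$y\ge x\text{ on }S\ \text{ and }\ y\le x\text{ off }S\quad\Longrightarrow\quad p_S(y)\ge p_S(x). \tag{5}$$

The conclusion is strict if $y_a>x_a$ for all $a\in S$. Suppose it were not. Then $p_S$ would be constant on the box of points that lie between $x$ and $y$ on $S$ and agree with $x$ off $S$. Each $p_b$ with $b\notin S$ is at most $p_b(x)$ on this box, so each would be constant as well. By invertibility, $p$ would map an $|S|$-dimensional box continuously and injectively into an affine space of dimension $|S|-1$. This contradicts invariance of domain.

Let $x\ne y$ be normalized score vectors. After exchanging them if necessary, $S=\{i:y_i>x_i\}$ is nonempty and proper. The strict form of (5) gives $E_S(y)>E_S(x)$, which proves uniqueness.

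The strict form also shows that each set $p^{-1}(r)$ is totally ordered coordinatewise. Given $C$, this set contains, for each seat $a$, a point whose coordinate $a$ equals $C$. The largest of these points has all coordinates at least $C$, and the smallest has all coordinates at most $C$.

Now take a divergent normalized sequence, and pass to a subsequence whose coordinates converge in $[-\infty,\infty]$. Let $S$ be the set of teams with limit $+\infty$ if there are any, and otherwise the set with finite limits. For a contest that straddles $S$, choose $r$ with $r_S>1-\varepsilon$. By the preceding paragraph there is $z\in p^{-1}(r)$ such that eventually $x^m\ge z$ on $S$ and $x^m\le z$ off $S$. By (5), the share of $S$ eventually exceeds $1-\varepsilon$. Lemma 2 gives existence. □

**Lemma 5** *Every rule satisfying the law of demand is homogeneous. Suppose every rule satisfies Axiom 1 and the law of demand, and fix a connected schedule and a normalization. For pairwise comparable outcomes, the set of normalized accurate scores is nonempty and convex. It is a single point for almost every outcome list, and for every pairwise comparable one if the law is strict.*

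*Proof:* Shares sum to one, so $\langle p(x+t\mathbf 1)-p(x-\varepsilon w),w\rangle\ge0$ for every $w$ and every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ proves homogeneity.

Next we show that

$$t_m\to\infty\ \text{ and }\ x^m/t_m\to u\quad\Longrightarrow\quad\langle p(x^m),u\rangle\to\max_a u_a. \tag{6}$$

Dividing $\langle p(x^m)-p(z),x^m-z\rangle\ge0$ by $t_m$ gives $\liminf\langle p(x^m),u\rangle\ge\langle p(z),u\rangle$. By Axiom 1 the right side can be made arbitrarily close to $\max u$, which proves (6).

Given a divergent normalized sequence, pass to a subsequence with $x^m/\|x^m\|\to u$, and let $S$ be the set of teams at which $u$ is largest. By (6), the share of $S$ tends to one in every contest containing a member of $S$. Lemma 2 gives existence.

Write $F=E^{o,c}$. Summing over contests gives $\langle F(x)-F(z),x-z\rangle\ge0$. Under the strict law, connectedness makes this inequality strict for $x\ne z$, so $F$ is injective. In general, $F(x)=y$ if and only if $\langle F(z)-y,z-x\rangle\ge0$ for all $z$. (For the converse direction take $z=x+\varepsilon w$ and let $\varepsilon\downarrow0$; this is Minty's argument.) The solution set is thus an intersection of half-spaces.

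Finally, let $Y_i$ be the set of values $y$ with two solutions that differ in coordinate $i$. It is a countable union of compact sets, and hence measurable. If $F(x')-F(x)$ is a positive multiple of the $i$th unit vector, then $x_i'\ge x_i$. Distinct points of $Y_i$ on a line in that direction therefore give disjoint open intervals of values of $x_i$, so there are at most countably many of them. By Fubini's theorem $Y_i$ is null. On a connected schedule the affine map from outcome lists to $A_{-o}$ has full rank, so the preimage of $\bigcup_iY_i$ is null. □

### 3.4. *There is no third class*

A *change of scale* replaces every rule $p$ by $p(\lambda(x_1),\dots,\lambda(x_k))$, where $\lambda$ is a single homeomorphism of $\mathbb R$, increasing or decreasing. It merely relabels scores, so it preserves invertibility and splitting.

For Lemmas 6–10, assume that **the model contains an invertible rule $h$ and that no schedule splits.** The idea is that a contest repeated very often ties one team's score to a function of another's. These functions generate a group of transformations of the score line. If some nontrivial transformation has a fixed point, iterating it isolates each cross effect, and gross substitutes follows. If none does, the group supplies a scale on which the law of demand holds.

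It is convenient to enlarge the model first. A *generalized rule* is a bounded continuous map $\mathbb R^k\to\mathbb R^k$, with $k\ge2$, whose coordinates have a constant sum. A *system* over a family of generalized rules is a map formed in the same way as $E$, except that each contest carries a positive real weight. A family is *safe* if none of its systems splits.

The model is safe. A splitting system would still split with nearby rational weights, and clearing denominators would give a splitting schedule. Each system uses finitely many rules, so by Zorn's lemma the model lies in a maximal safe family $\mathcal M$. This family contains:

- every constant generalized rule;
- every system over $\mathcal M$, so in particular we may permute seats or add idle ones;
- every generalized rule that is a locally uniform limit of members.

In each case, adjoining the rule leaves the family safe. Constants do not affect splitting, a system of systems is a system, and splitting survives small perturbations. Note also that a change of scale carries $\mathcal M$ to a maximal safe family containing the rescaled model.

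Suppose $f\in\mathcal M$ has seats $0,\dots,d$ and that $f(t,\cdot)$ is injective for each $t$. If $\gamma:\mathbb R\to\mathbb R^d$ is continuous and $f(t,\gamma(t))$ is constant, call the first coordinate $\phi=\gamma_1$ a *link*.

**Lemma 6** *Let $\phi$ be a link and let $p\in\mathcal M$ have $k+1\ge3$ seats. Form the $k$-seat generalized rule $\bar p$ by setting $x_{k+1}=\phi(x_1)$ and adding the share of seat $k+1$ to that of seat 1. Then $\bar p\in\mathcal M$.*

*Proof:* Suppose not. By maximality some system over $\mathcal M\cup\{\bar p\}$ splits. Choose one, $\bar F$, with as few $\bar p$-contests as possible, and let $(o,c),y,U,V$ witness the split. Pick one of its $\bar p$-contests, and let $i$ be the team in seat 1.

Add a set $K=\{j_1,\dots,j_d\}$ of new teams. Play the chosen contest under $p$ instead, with the same weight and with $j_1$ in the extra seat. Add an $f$-contest among $(i,j_1,\dots,j_d)$ with weight $M$. The new system has fewer $\bar p$-contests, so it suffices to show that it splits for large $M$.

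In the domain of its reduced map, write the scores of $K$ as $\gamma(x_i)+z$, where $x$ lists the old scores. In the target, add all the $K$-coordinates to coordinate $i$ if $i\ne o$, and then divide the $K$-coordinates by $M$. These are homeomorphic changes of coordinates. Since the shares under $f$ have a constant sum, the reduced map becomes, after subtracting constants,

$$(x,z)\longmapsto\big(\Phi(x,z),\ \eta(x,z)+O(1/M)\big).$$

Here the error term is uniform, $\Phi$ does not depend on $M$, $\Phi(x,0)=\bar F^{o,c}(x)$, and

$$\eta_a(x,z)=f_a(x_i,\gamma(x_i)+z)-f_a(x_i,\gamma(x_i)),\qquad 1\le a\le d .$$

For each $x$, the map $\eta(x,\cdot)$ is injective and vanishes at zero.

For every $\tau\in[0,1]$, the equation $(\Phi(x,\tau z),\eta(\tau x,z))=(y,0)$ therefore holds exactly when $z=0$ and $\bar F^{o,c}(x)=y$. Let $Z$ be the open unit ball in $\mathbb R^d$. By homotopy invariance and the product formula,

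$$\deg\big((\Phi,\eta),U\times Z,(y,0)\big)=\pm\deg(\bar F^{o,c},U,y)\ne0 .$$

The same holds for $V$. Both degrees persist for large $M$, so the new system splits. □

Call $\phi:\mathbb R\to\mathbb R$ *admissible* if applying it to the score in any one seat of a member of $\mathcal M$ always gives a member of $\mathcal M$. Compositions of admissible maps are admissible. Every link is admissible, as we see by applying Lemma 6 to a member whose first seat is idle. Let $G$ be the group of increasing homeomorphisms $g$ of $\mathbb R$ such that $g$ and $g^{-1}$ are both admissible.

For distinct seats $a,b$ of $h$ and $r\in\Delta_k$, let $\phi^r_{ab}(t)$ be coordinate $b$ of the point of $h^{-1}(r)$ whose coordinate $a$ equals $t$.

**Lemma 7** *Each $\phi^r_{ab}$ is a link, with inverse $\phi^r_{ba}$. For all $s,s'\in\mathbb R$, some $g\in G$ has $g(s)=s'$. Moreover, a system over $\mathcal M$ still belongs to $\mathcal M$ if teams may occupy several seats of one contest and admissible maps are applied to the seats.*

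*Proof:* The map $x\mapsto(x_a,h(x))$ is a continuous bijection onto $\mathbb R\times\Delta_k$, and hence a homeomorphism by invariance of domain. So $\phi^r_{ab}(t)$ is jointly continuous in $(r,t)$, and the first claim follows.

Since $\Delta_k$ is connected, the homeomorphisms $\phi^r_{12}$ are either all increasing or all decreasing. Take $r=h(0,s,0,\dots,0)$ and $r'=h(0,s',0,\dots,0)$. Then $\phi^{r'}_{12}\circ\phi^r_{21}$ belongs to $G$ and maps $s$ to $s'$.

To merge two seats, apply $\phi^r_{21}$ to one of them and then eliminate that seat by Lemma 6 with the link $\phi^r_{12}$. Repeating this gives any assignment of seats to at least two teams. A contest in which one team holds every seat contributes a constant. □

A *response* is a function $s\mapsto f_1(s,c)$, where $f\in\mathcal M$ has two seats. Every response is monotone. Otherwise it would cross some level in opposite directions on two disjoint intervals, and $f$ would split.

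**Lemma 8** *After reversing the scale if necessary, every response is nondecreasing. If some response is nonconstant, then on this scale no reduced map of a member of $\mathcal M$ has a negative degree.*

*Proof:* If all responses are constant there is nothing to prove. Otherwise, orient the scale so that some nonconstant response $\psi=f_1(\cdot,c_0)$ is nondecreasing. Let $\psi_-<\psi_+$ be its limits at $-\infty$ and $+\infty$.

Suppose that $F\in\mathcal M$ and $\deg(F^{o,c},U,y)<0$, with $\overline U\subset[-R,R]^{n-1}$. Choose $M$ with $M(\psi_+-\psi_-)>\sup\|F^{o,c}-y\|_\infty$. For $L>0$, Lemma 7 provides $g_0,g_+,g_-\in G$ with $g_0(c)=c_0$, $g_+(-R)=L$ and $g_-(R)=-L$. Define

$$\chi(s)=\psi(g_+(s))+\psi(g_-(s))-\psi_+-\psi_- .$$

For each $i\ne o$, add to $F$ the two contests $f(g_\pm(x_i),g_0(x_o))$ with weight $M$. The result belongs to $\mathcal M$. Up to a constant, its reduced map is

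$$\tilde F(x)=F^{o,c}(x)+M\,(\chi(x_i))_{i\ne o}.$$

As $L\to\infty$, $\chi$ tends to zero uniformly on $[-R,R]$. Fix $L$ so large that $\deg(\tilde F,U,y)<0$. For this $L$ we have $\chi(s)\to\pm(\psi_+-\psi_-)$ as $s\to\pm\infty$, so $\tilde F_i(x)-y_i$ has the sign of $x_i$ whenever $|x_i|$ is large. The linear homotopy from $\tilde F-y$ to the identity then gives degree one on a large cube $W$. The degree on $W\setminus\overline U$ is at least two, so a member of $\mathcal M$ splits. This is a contradiction.

A response that decreased anywhere would have degree $-1$ on some interval, so the first claim follows as well. □

On this scale the first share of any two-seat member is nondecreasing in the first score. Exchanging the seats shows that it is nonincreasing in the second.

**Lemma 9** *If some element of $G$ other than the identity has a fixed point, then, on the scale of Lemma 8, every member of $\mathcal M$ satisfies gross substitutes.*

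*Proof:* Let $g$ be such an element and let $I$ be a component of the open set $\{s:g(s)\ne s\}$. Then $g(I)=I$, and $I$ has a finite endpoint $z$. Replacing $g$ by its inverse if necessary, the iterates $g^m(s)$ converge to $z$ for every $s\in I$.

Fix $p\in\mathcal M$, a point $x$ and seats $a\ne b$. Choose $g_a\in G$ with $x_a\in g_a(I)$. For each seat $l\ne a,b$, choose $g_l\in G$ with $g_l(z)=x_l$. Give seat $b$ to a team with score $t$ and all other seats to a team with score $s$. Apply $g_a$ in seat $a$ and $g_l\circ g^m$ in each seat $l$.

By Lemma 7 this is a two-seat member of $\mathcal M$. By Lemma 8 the share of seat $b$ is nonincreasing in $s$. Set $t=x_b$ and let $m\to\infty$. For $s\in I$ this share converges to $p_b(g_a(s),x_{-a})$. Hence $p_b(\cdot,x_{-a})$ is nonincreasing on the neighborhood $g_a(I)$ of $x_a$. Since $x_a$ was arbitrary, it is nonincreasing on $\mathbb R$. □

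The remaining case uses the theorem of Hölder (1901) that every Archimedean totally ordered group has an order-preserving injective homomorphism into $(\mathbb R,+)$. Its application to groups acting on the line without fixed points is standard; see Ghys (2001).

**Lemma 10** *If no element of $G$ other than the identity has a fixed point, then after a change of scale every member of $\mathcal M$ satisfies the law of demand.*

*Proof: Step 1: the scale.* The graphs of distinct elements of $G$ never meet. Pointwise comparison is therefore a total order on $G$, and it is preserved by composition on either side. It is Archimedean: if $g$ exceeds the identity then $g^m(0)\to\infty$, since a finite limit would be a fixed point.

Let $\rho$ be Hölder's homomorphism and define $\kappa(g(0))=\rho(g)$. By Lemma 7 this defines a strictly increasing function on all of $\mathbb R$. Its image is an uncountable subgroup of $\mathbb R$ and is therefore dense, so $\kappa$ is a homeomorphism. Also $\kappa(g(s))=\kappa(s)+\rho(g)$. Measuring scores by $\kappa$, we may thus assume that $G$ is the group of all translations. This remains true after orienting the scale as in Lemma 8.

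Every translate of a member now belongs to $\mathcal M$. So does its convolution with a Gaussian density, which is a locally uniform limit of positive combinations of translates. We call these convolutions *smoothings*. They converge locally uniformly to the original member as the variance tends to zero.

*Step 2: a nonconstant response.* For a nonempty proper set $S$ of seats, the function $\psi_0(s)=h_S(x+s\mathbf 1_S)$ is a response. Suppose it were constant for all $x$ and $S$. The Jacobians $J$ of every smoothing of $h$ would then satisfy $\mathbf 1_S^{\top}J\mathbf 1_S=0$ for every $S$, including the full set because shares have a constant sum. Sets of sizes one and two show that $J+J^{\top}=0$.

Integrating and removing the smoothing gives $\langle h(x)-h(y),x-y\rangle=0$ for all $x,y$. For $\tilde h=h-h(0)$, this yields $\langle\tilde h(x),y\rangle=-\langle\tilde h(y),x\rangle$, so $\tilde h$ is linear. Being bounded, it is zero, contrary to invertibility. So some $\psi_0$ is nonconstant, and both parts of Lemma 8 apply.

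*Step 3: homogeneity.* Each $\psi_0\circ\phi^r_{ab}$ is a response, so $\phi^r_{ab}$ cannot be decreasing. It therefore belongs to $G$ and is a translation. This shows that $h$ is homogeneous, so

$$h_S(x+s\mathbf 1_S+t\mathbf 1_{S^c})=\psi_0(s-t).$$

Smoothing and subtracting a constant, we find that $(\psi(s-t),-\psi(s-t))$ belongs to $\mathcal M$ for some strictly increasing $\psi$ with $\psi(0)=0$.

Now take any $p\in\mathcal M$, a point $x$ and a seat $a$. Let $e_a$ be the corresponding unit vector and put

$$H(s,t)=p_a\big(x+se_a+t(\mathbf 1-e_a)\big)-p_a(x)+M\psi(s-t),\qquad M>0 .$$

Then $(H,-H)\in\mathcal M$. By Lemma 8, $H$ is strictly increasing in $s$ and strictly decreasing in $t$. For large $M$ it has the sign of $s-t$ whenever $|s-t|\ge1$. Its zero set is then the graph of an increasing homeomorphism $g$, and both $g$ and $g^{-1}$ are links. Hence $g\in G$. Since $g(0)=0$, it is the identity. Thus $H(t,t)=0$, which says that $p_a(x+t\mathbf 1)=p_a(x)$. Every member is therefore homogeneous.

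*Step 4: the law of demand.* Let $p\in\mathcal M$ be smooth and let $J$ be its Jacobian at $x$. The rows and columns of $J$ sum to zero. Fix $u\in\mathbb Z^k$ and a finite nonempty set $Z\subset\mathbb Z$, and take the teams to be $Z\cup\{o\}$.

For each integer $m$ and sign $\epsilon=\pm1$ such that some $m+\epsilon u_a$ lies in $Z$, hold a contest under $p(x+\cdot)$. Give seat $a$ to team $m+\epsilon u_a$ if that number lies in $Z$, and to $o$ otherwise. By Lemma 7 this system belongs to $\mathcal M$. With $x_o=0$, its reduced Jacobian at zero is $(T(i-j))_{i,j\in Z}$, where

$$T(d)=\sum_{\epsilon=\pm1}\ \sum_{a,b:\ \epsilon(u_a-u_b)=d}J_{ab}.$$

The function $T$ is even, has finite support and does not depend on $Z$. By Lemma 8 the determinant is nonnegative for every $Z$. Each of these symmetric matrices therefore has nonnegative principal minors and is positive semidefinite.

Take $Z=\{1,\dots,L\}$ and evaluate the quadratic form at the vectors $(\cos\omega i)_i$ and $(\sin\omega i)_i$. Add the results, divide by $L$ and let $L\to\infty$. This gives

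$$0\le\sum_dT(d)\cos\omega d=2\sum_{a,b}J_{ab}\cos\big(\omega(u_a-u_b)\big)=2\omega^2\,u^{\top}Ju+O(\omega^4),$$

where the last equality uses the zero row and column sums. So $u^{\top}Ju\ge0$ for integer $u$, and by scaling and continuity for all $u$. Integrating along segments gives the law of demand for $p$. Every member is a limit of its smoothings, so the law holds throughout $\mathcal M$. □

We can now state the characterization.

**Theorem 3** *(Leagues of every size). For a model in which every rule is invertible, the following are equivalent.*

*(a) For all pairwise comparable data, on any number of teams, and every normalization, the set of normalized accurate scores is nonempty and connected.*

*(b) For every connected schedule and every normalization, almost every outcome list has exactly one normalized accurate score vector.*

*(c) After one change of scale, either every rule satisfies gross substitutes or every rule satisfies the law of demand.*

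*Under gross substitutes, or under the strict law of demand, existence and uniqueness hold for all pairwise comparable outcomes.*

*Furthermore, if any model containing at least one invertible rule fails (c), then some connected schedule has more than one normalized accurate score vector for a nonempty open set of strictly positive outcomes.*

*Proof:* Statements (a) and (b) are unaffected by a change of scale. Lemmas 4 and 5 therefore show that (c) implies both, and they give the claim about all pairwise comparable outcomes. If a model contains an invertible rule and fails (c), then Lemmas 9 and 10 show that some schedule splits. Lemma 3 then gives the final claim and shows that (a) and (b) both fail. □

For rules that depend only on score ratios, the two classes reduce to one and the scale is determined.

**Corollary 1** *Suppose every rule is homogeneous.*

*(i) If every rule is invertible, then (c) holds if and only if all rules satisfy the law of demand in $x$ or all satisfy it in $-x$.*

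*(ii) Suppose every rule is real analytic. Then accurate scores exist and are unique up to scalar multiplication, for all pairwise comparable data, if and only if every rule has full range and all rules satisfy the law of demand in $x$ or all satisfy it in $-x$.*

*Proof:* For (i), only the "only if" direction needs proof. If gross substitutes holds on some scale, it holds in $x$ or in $-x$, say in $x$. The Jacobian of a smoothing of any rule then has zero row and column sums and nonpositive off-diagonal entries. Hence

$$u^{\top}Ju=-\tfrac12\sum_{a,b}J_{ab}(u_a-u_b)^2\ge0,$$

and the law of demand follows.

If instead the law of demand holds after a change of scale $\lambda$, the rescaled rules are homogeneous by Lemma 5. The level sets of a homogeneous invertible rule are lines parallel to $\mathbf 1$. So $\lambda(s+t)-\lambda(s)$ does not depend on $s$. By continuity $\lambda$ is affine, and the law holds in $x$ or in $-x$.

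For necessity in (ii), schedules with one contest show that every rule is invertible. Theorem 3 and part (i) then apply.

For sufficiency we may assume that the law holds in $x$, and by Lemma 5 it is enough to show that it is strict. Suppose $\langle p(x+u)-p(x),u\rangle=0$. The nondecreasing analytic function $t\mapsto\langle p(x+tu),u\rangle$ is then constant on $[0,1]$, and hence on $\mathbb R$. By (6) its limits are $\min u$ and $\max u$, so $u$ is constant. □

## 4. APPLICATIONS

Theorem 3 lets us detect multiple scores by inspecting a rule, without having to find the schedule that produces them.

### 4.1. *Ratings that adapt to the range of alternatives*

A respondent may distinguish two candidates less sharply when a third is far from both, an effect known as range normalization (Soltani, De Martino and Camerer, 2012). A simple three-seat version makes $p_a$ proportional to $\exp(x_a/\sqrt{1+R})$, where $R=\max x-\min x$. This rule treats seats symmetrically and gives larger shares to higher scores. It is homogeneous, and it is invertible because $R\mapsto R/\sqrt{1+R}$ is a bijection of $[0,\infty)$.

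Take $x=(2m,\,0,\,2m+1-m^2)$ and $y=(3m,\,0,\,3m+1-9m^2)$. For large $m$ the divisors $\sqrt{1+R}$ are $m$ and $3m$, and both third shares are exponentially small. Hence

$$\frac1m\langle p(y)-p(x),y-x\rangle\to\frac{e}{1+e}-\frac{e^2}{1+e^2}<0 .$$

The same inner product is positive for the pair $(1,0,0)$ and $(0,0,0)$, so the law of demand fails in both orientations. By Corollary 1(i) and Theorem 3, some schedule has multiple accurate scores for an open set of outcomes.

### 4.2. *Contests between bundles*

Suppose that ordinary proportional paired comparisons are pooled with contests between two sides $S$ and $S^c$, where $|S|\ge2$. Side $S$ expects the share $\pi(x)\in(0,1)$, which is continuous and strictly increasing in its members' scores. Each side's winnings are credited equally to its members.

Suppose no schedule splits. The paired rule is invertible, so (c) holds by Lemmas 9 and 10. Gross substitutes fails on every scale: improving one member helps a teammate, and reversing the scale makes the paired rule violate it. So the law of demand holds on some scale. As in Corollary 1, the paired rule forces that scale to be affine and increasing. If $\ell(x)$ is the mean log score in $S$ minus the mean in $S^c$, the law reads

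$$(\pi(x)-\pi(y))\,(\ell(x)-\ell(y))\ge0 .$$

By continuity, $\pi$ must be a function of $\ell$ alone.

Thus, with equal credit, bundles must be compared by the geometric means of their members' scores. Comparing them by sums gives multiple accurate scores on some schedule. The procedure of Schnakenberg and Penn (2013, Section 4.3), which first scores whole bundles and then solves for their parts, is a different one and is not affected.

## 5. RELATIONSHIP TO MAXIMUM LIKELIHOOD APPROACHES

Under the choice axiom, accuracy is the first-order condition for maximizing a concave likelihood. A similar concave program exists whenever every rule is the gradient of a convex function, and all such rules obey the law of demand. Theorem 1 reaches rules for which accuracy has no such form. For rule (1), $\partial q_1/\partial x_2=-(1+\theta)q_1q_2$ while $\partial q_2/\partial x_1=-q_1q_2$, so the rule is not a gradient when $\theta>0$. The negative results, for their part, concern scores computed from total winnings. They do not rule out methods that use the outcome of each contest separately.

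A rule that is not a gradient also shows that "almost every" cannot be removed from Theorem 3(b). Let $\zeta(s)=\min\{\log s,\log\frac14\}$ and read seat indices modulo three. Define $p(x)$ to be the $r\in\Delta_3$ for which

$$\zeta(r_a)+r_{a+1}-r_{a-1}-x_a\quad\text{does not depend on }a. \tag{7}$$

The solutions of (7) are the fixed points of the map on the closed simplex that sends $r$ to the vector proportional to $\max\{1,4r_a\}\exp(x_a-r_{a+1}+r_{a-1})$. Brouwer's theorem provides one. If $r$ and $r'$ solve (7) at $x$ and $x'$, then

$$\langle r-r',x-x'\rangle=\sum_a(r_a-r_a')\big(\zeta(r_a)-\zeta(r_a')\big)\ge0 .$$

When $x=x'$ this forces $\zeta(r_a)=\zeta(r_a')$ for each $a$. By (7), the cyclic differences of $r-r'$ are then equal. They sum to zero, so they vanish, and $r=r'$.

The rule is therefore well defined, and it is continuous because its graph is closed. It obeys the law of demand by the displayed inequality. It is invertible because (7) recovers $x$, up to a constant, from any $r$.

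Near zero, direct substitution gives $p_a(x)=\frac13(1-x_{a+1}+x_{a-1})$. Suppose three teams play twice, in opposite cyclic orders. Each then has expected total $2/3$ at every $x$ near zero, so equal totals have a continuum of normalized accurate scores.

## 6. CONCLUSIONS AND EXTENSIONS

Scoring from contests needs much less than the choice axiom. For rules with full range, a league of $n$ teams tolerates any departure from substitutability below $\theta_n$, and this constant cannot be raised. For invertible rules, existence and almost-everywhere uniqueness in leagues of every size hold exactly when the rules share gross substitutes or the law of demand on a common scale.

Two boundary questions remain open. Theorems 1 and 2 do not settle the case $\theta=\theta_n$. Nor have I characterized uniqueness at *every* pairwise comparable outcome for rules that satisfy the law of demand but not its strict form. Corollary 1 shows that this case does not arise for homogeneous analytic rules with full range, and Section 5 shows that uniqueness can fail when it does arise.
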